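# How Much Separation Does DAG-Structured Clustering by Nearest Neighbors Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average-linkage agglomerative clustering finds every cluster whose distance to the other points exceeds its diameter. We ask how large this ratio must be for LLAMA, which builds a DAG of overlapping clusters in place of a tree. For a cluster of $K$ points, the answer is $(1+o(1))K$ with exact average linkage and $2^{K-O(\log K)}$ with the fast approximate update. Failure also occurs on typical data. On high-dimensional Gaussian mixtures, a cluster separated by a factor $2^{K^{\Omega(1)}}$ can have arbitrarily small Jaccard similarity to every node of the DAG. Storing one more number per node restores the guarantee that trees have.

## 1 Introduction

LLAMA (Monath et al., 2021) merges every cluster with its nearest neighbor in each round, whether or not the choice is mutual. Its clusters overlap, and it can find clusters that hierarchical agglomerative clustering (HAC) misses. We study the opposite question: does it keep the clusters that are easy for HAC?

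Average-linkage HAC recovers strictly separated clusters (Balcan et al., 2008). The known guarantees for LLAMA assume model-based separation (Monath et al., 2019) or a noisy variant. That condition constrains the linkage values of all sets, including sets that lie in a cluster except for one point. For average linkage it does not follow from strict separation.

Such sets turn out to govern the algorithm. An outlier must merge in every round, however distant it is. Under the approximate update its weight is halved each time, until its node competes with the cluster's own nodes. We prove the following.

- The worst-case threshold is linear in $K$ for exact linkage and exponential for approximate linkage (Theorem 1).
- With approximate linkage, *every* cluster made of tight, equidistant subclusters, each with an outlier, is lost once the subclusters have enough points (Theorem 2).
- That version needs polynomially many rounds on a high-dimensional Gaussian sample (Theorem 3). It therefore fails on Gaussian mixtures with stretched-exponential separation (Theorem 4).
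- A small change brings the threshold down to 1 (Proposition 1).

Previous work has considered related properties of partitions and trees. Hennig (2008) asks whether a sufficiently isolated cluster survives added points, and measures survival by Jaccard similarity. Kuroda et al. (2026) show that every hierarchical method satisfying their axioms contains all sufficiently separated clusters, with margins that may depend on cluster size. Balcan et al. (2014) show that linkage methods fail under noise that violates strict separation, whereas our clusters remain separated. We know of no earlier separation threshold for LLAMA with average linkage.

## 2 Algorithmic Details

### 2.1 Exact & Approximate Average Linkage

Let $d$ be a symmetric dissimilarity on a finite dataset $X$, zero on the diagonal and positive elsewhere. All our examples use squared Euclidean distance.

A *node* is a probability vector on $X$ and represents its support. It is *inside* $S$ if its support is contained in $S$. We write $e_x$ for the point mass at $x$. The linkage is
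$$d(A,B)=\sum_{x,y}A(x)B(y)\,d(x,y).$$

Level 0 consists of the point masses. In each round, every node *picks* the nearest other node of its level, with ties broken by a fixed order on unordered pairs. Each unordered pair $\{A,B\}$ in which one node picks the other creates a node of the next level:

- With **exact** linkage, it is uniform on the union of the supports. Equal nodes are identified.
- With **approximate** linkage, it is $(A+B)/2$.

The second rule is the standard update (Müllner, 2011) applied as if clusters were disjoint. Sizes add, so a node of level $t$ is a bag of $2^t$ points. This is how we formalize the bag-based linkage of Monath et al. (2021, §A.1). We use all pairwise values, without $k$-NN sparsification.

The algorithm stops when one node remains. Its output $\mathcal D$ is the set of supports of all nodes. We write $T(S)$ for the number of rounds it takes on $S$ alone.

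### 2.2 Separation & Recovery

For $C\subsetneq X$ with $|C|\ge2$, define
$$\operatorname{sep}(C)=\frac{\min_{x\in C,\,z\notin C}d(x,z)}{\max_{x,y\in C}d(x,y)},\qquad \operatorname{Jacc}(C)=\max_{S\in\mathcal D}\frac{|S\cap C|}{|S\cup C|}.$$
The set $C$ is *recovered* if $C\in\mathcal D$. Average-linkage HAC recovers $C$ whenever $\operatorname{sep}(C)>1$, since each piece of $C$ is closer to the other pieces than to anything outside.

Let $\gamma_{\rm ex}(K)$ and $\gamma_{\rm ap}(K)$ be the suprema of $\operatorname{sep}(C)$ over all datasets and all $K$-point sets $C$ that LLAMA fails to recover, with exact and approximate linkage respectively.

## 3 Theoretical Analysis

### 3.1 Separation Threshold Theorem

**Lemma 1** Given $S\subseteq X$, the following hold.

1. $T(S)\le|S|-1$. With approximate linkage, $T(S)\ge\log_2|S|$.
2. If at all levels below $t$ every node inside $S$ picks a node inside $S$, then the level-$t$ nodes inside $S$ are those of the run on $S$ alone.

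*Proof.* The picked pairs form a forest, since the largest pair on a cycle would be picked by neither endpoint. The forest has no isolated vertex, so $m$ nodes give between $m/2$ and $m-1$ pairs. With approximate linkage, distinct pairs give distinct nodes. Indeed, the edge midpoints of a forest on linearly independent vectors are linearly independent, as one sees by removing leaves. Part 2 follows by induction, because a node inside $S$ has both children inside $S$. □

**Theorem 1** For every $K\ge9$,
$$K-5\sqrt K\le\gamma_{\rm ex}(K)\le K+1,\qquad \frac{2^{K-3}}{K^2}\le\gamma_{\rm ap}(K)\le2^{K-2}.$$
Both lower bounds use a single point outside $C$, and the second is realized in the plane. With approximate linkage, $C$ is recovered whenever $\operatorname{sep}(C)>2^{T(C)-1}$.

*Proof.* **Upper bounds.** Scale $C$ to have diameter 1. Suppose the nodes inside $C$ at a level $t<T(C)$ are those of its own run. Each then has another within linkage 1. A node not inside $C$ has weight outside $C$ at least $1/(K+1)$ with exact linkage, and at least $2^{-t}$ with approximate linkage. Under the stated separation, its linkage to every node inside $C$ exceeds 1. Induction and Lemma 1 give recovery.

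**Lower bound, approximate linkage.** Let $C$ consist of the points $x_i=i-(K-1)/2+\varepsilon i^2$, $0\le i<K$, on the horizontal axis. Put $m_t=1/3$ if $K-t$ is odd and $m_t=1/6$ otherwise. The outlier is $o=(m_0,Y)$, where $Y^2=3\cdot2^{K-4}-4/9$. For small $\varepsilon>0$, we have $\operatorname{sep}(C)>2^{K-3}/K^2$.

For $0\le i<K-t$, let $P_{t,i}$ be the law of $x_{i+Z}$ with $Z\sim\mathrm{Bin}(t,1/2)$. We show that each level $t\le K-2$ consists of the $P_{t,i}$ and one node $B_t$ with $B_t(o)=2^{-t}$. We also show that, at $\varepsilon=0$, the horizontal coordinate of $B_t$ has mean $m_t$ and variance
$$v_t=\tfrac t4-\tfrac49(1-2^{-t}).$$
Both claims hold at $t=0$. We compute at $\varepsilon=0$, since strict comparisons persist for small $\varepsilon$.

The $P_{t,i}$ have variance $t/4$, and their means are spaced by 1 and symmetric about 0. If the mean of $P_{t,i}$ is at distance $u$ from $m_t$, then
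$$d(P_{t,i},P_{t,j})=\tfrac t2+(i-j)^2,\qquad d(P_{t,i},B_t)=\tfrac t2+u^2-\tfrac49+3\cdot2^{K-4-t}.\tag{1}$$
The mean nearest to $m_t$ is $0$ if $m_t=1/3$, and $1/2$ if $m_t=1/6$. In both cases $u=1/3$. So $B_t$ picks this node, creating a node with mean $m_{t+1}$ and variance $(v_t+t/4)/2+1/36=v_{t+1}$.

For $t\le K-3$, the second value in (1) is at least $t/2+7/6$, so $P_{t,i}$ picks one of $P_{t,i\pm1}$. The perturbation decides which. For independent $Z,Z'\sim\mathrm{Bin}(t,1/2)$,
$$d(P_{t,i},P_{t,i+1})=\mathbb E\big[(1+Z'-Z)^2\,(1+\varepsilon(2i+1+Z+Z'))^2\big]$$
is strictly increasing in $i$. Thus each $P_{t,i}$ with $i\ge1$ picks $P_{t,i-1}$, and $P_{t,0}$ picks $P_{t,1}$. Pascal's rule completes the induction.

At level $K-2$, the two remaining nodes $P_{t,i}$ have $u\le2/3$. Their linkage to $B_t$ is at most $t/2+3/4$, so both pick $B_t$. Neither has support $C$, and all later nodes contain $o$.

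**Lower bound, exact linkage.** Call a set a *star* if $d(x,y)=w_x+w_y$ for $x\ne y$, where $w_1<w_2<\cdots$. The linkage between $\{1,\dots,t,x\}$ and $\{1,\dots,t,y\}$ increases with $y\neq x$. By induction, level $t$ of a star therefore consists of the sets $\{1,\dots,t,x\}$ with $x>t$.

Let $r=\lfloor\sqrt{K+1}\rfloor-1$ and $\gamma=r^2-r\ge K-5\sqrt K$. Using distinct orthonormal vectors, put $o=\sqrt\gamma\,u''$ and $C=C_1\cup C_2$, where
$$C_1=\{\sqrt{\varepsilon i}\,u_i+\varepsilon\sqrt a\,u_{ia}:1\le i,a\le r\},\qquad C_2=\{u+\sqrt{\varepsilon j}\,u'_j:1\le j\le K-r^2\}.$$
Then $\operatorname{sep}(C)\to\gamma$ as $\varepsilon\to0$. Each $C_i$ has diameter $O(\varepsilon)$. By the upper-bound argument, it follows its own run until that run ends.

The set $C_2$ is a star with at least $2r$ points, so it still has at least two nodes at level $2r-2$. The set $C_1$ consists of $r$ blocks indexed by $i$. Each block is a star at scale $\varepsilon^2$ and is completed at level $r-1$. Up to $O(\varepsilon^2)$, the blocks then form a star at scale $\varepsilon$. So $C_1$ is completed at level $2r-2$.

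The node containing $o$ also picks the candidate of smallest index in every round, since $d(o,(i,a))=\gamma+\varepsilon i+\varepsilon^2a$. At level $t\le r-1$, it consists of $o$ and the first $t$ points of block 1. At level $r-1+s$, for $1\le s\le r-1$, it consists of $o$ and the first $s$ blocks.

At level $2r-2$, this node has $\gamma+1$ points, and its linkage to $C_1$ is $\gamma/(\gamma+1)+O(\varepsilon)<1$. Nodes inside $C_2$ have linkage at least 1 to $C_1$. Hence $C_1$ picks the node containing $o$, and every later node that meets $C_1$ contains $o$. □

With $K=9$, the planar example has ten points and $\operatorname{sep}(C)>1$. HAC recovers its cluster and LLAMA does not.

### 3.2 Nested Cluster Analysis

Sections 3.2–3.4 use approximate linkage. The examples above are carefully arranged, and they miss $C$ by only one point. We now remove both limitations. Fix $\delta=2^{-9}$.

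**Definition** For $\gamma\ge2$, a dataset is *$\gamma$-nested* if it is partitioned into nonempty sets $C_1,\dots,C_q,O_1,\dots,O_q$ with $q\ge2$ such that, for $C=\bigcup C_i$ and $O=\bigcup O_i$:

- **(N1)** $\big|d(x,y)-\mathbb I[i\ne j]\big|\le\delta$ for $x\in C_i$ and $y\in C_j$.
- **(N2)** $\gamma\le d(o,x)\le5\gamma/4$ and $\gamma\le d(o,o')\le5\gamma$ for $x\in C$ and distinct $o,o'\in O$.
- **(N3)** Each $o\in O_i$ is closer to every point of $C_i$ than to any point outside $C_i\cup\{o\}$.

In particular, $\operatorname{sep}(C)\ge\gamma/(1+\delta)>1$. We call $F_i=C_i\cup O_i$ a *family*.

**Theorem 2** Given a $\gamma$-nested dataset, suppose that $\gamma\le2^{T(C_i)-8}$ for every $i$. This holds in particular if every $|C_i|\ge256\gamma$. Then every set in $\mathcal D$ lies in one family or contains a whole family. Consequently,
$$\operatorname{Jacc}(C)\le\max_i\ \max\left\{\frac{|C_i|}{|C|},\ \frac{|C|}{|C|+|O_i|}\right\}<1.$$

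*Proof.* The sufficient condition on $|C_i|$ follows from Lemma 1. Let $s$ be the least integer with $2^{-s}\gamma\le2\delta$, so that $s\le T(C_i)$ for all $i$.

**Up to level $s$.** We show that each level $t\le s$ consists of the nodes of the separate runs on the $C_i$ and, for each $o\in O_i$, one node
$$B_o=\omega e_o+(1-\omega)\nu_o.$$
Here $\omega=2^{-t}$ and $\nu_o$ is a probability vector on $C_i$. Assume this at a level $t<s$, where $\omega\gamma>2\delta$.

A node inside $C_i$ has another such node within linkage $\delta$. All its other candidates have linkage at least $\min(1-\delta,\omega\gamma)>\delta$, so it picks inside $C_i$.

The node $B_o$ also picks inside $C_i$. For $t=0$ this is (N3). For $t\ge1$, let $A$ be a node inside $C_i$. By (N1) and (N3), $B_o$ prefers $A$ to every node inside another $C_j$. By (N1) and (N2), for $o'\ne o$,
$$d(B_o,B_{o'})-d(B_o,A)\ge(1-\omega)(\omega\gamma-\delta)-\omega\gamma/4>0.$$
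This proves the description at level $t+1$.

**From level $s$ on.** New nodes are averages of old ones, so every node now has weight at most $2^{-s}$ on $O$. Separating the pairs of points that involve $O$ from the others gives
$$\Big|d(A,B)-1+\sum_jA(F_j)B(F_j)\Big|\le\delta+2\cdot2^{-s}\cdot5\gamma\le21\delta<\tfrac1{16}.\tag{2}$$

The *chain* of a point $x$ starts at $e_x$. In each round, it moves to the node created by its current node and that node's pick. Every node on the chain contains $x$. We claim:

> If a level $t\ge s$ has a node inside $F_i$, then at that level the chain of every $x\in F_i$ has weight at least $3/4$ on $F_i$.

The claim holds at level $s$. Suppose level $t+1$ has a node inside $F_i$. Then level $t$ has two, namely its children. Let $B$ be a level-$t$ node on a chain from $F_i$, and put $u=B(F_i)\ge3/4$. By (2), some other node inside $F_i$ has linkage less than $1-u+1/16$ to $B$. A node $B'$ with $u'=B'(F_i)<3/4$ satisfies
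$$\sum_jB(F_j)B'(F_j)\le uu'+(1-u)(1-u')=u-(1-u')(2u-1)<u-\tfrac18.$$
Its linkage to $B$ therefore exceeds $1-u+1/16$. So $B$ picks a node of weight at least $3/4$ on $F_i$, and the claim follows.

Now take any node that is not inside one family. Descending from it, we reach a node whose two children are inside different families. These children are at some level $t\ge s$. Say that the child $A$, inside $F_i$, picked the other. By (2), their linkage exceeds $15/16$.

By the claim and (2), every chain from $F_i$ is within linkage $5/16$ of $A$ at that level. All these chains must therefore be at $A$ itself, so $A$ contains $F_i$. The Jaccard bound follows by considering the two kinds of sets. □

For example, place $n$ points anywhere in $[\frac12,\frac12+2^{-12}]$ and $n$ points anywhere in its mirror image. Add outliers at $\pm R$, with $R\ge18$. This dataset is $(R-1)^2$-nested, so the $2n$ central points are never recovered once $n\ge256R^2$.

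### 3.3 Number of Rounds

Theorem 2 turns a lower bound on rounds into an exponentially larger lower bound on separation. High-dimensional samples have *hubs*, points that are the nearest neighbor of many others (Radovanović et al., 2010). We show that the neighbors of some hub are absorbed one per round. The first lemma shows that the rest of the data cannot interrupt this process.

**Lemma 2** Let $d(x,y)=\mathbb I[x\ne y]+\varepsilon W(x,y)$ with $\varepsilon>0$ and $|W|\le w$, and extend $W$ bilinearly. Given distinct points $h_1,\dots,h_k$, put
$$M_t=\sum_{j\le t}2^{-j}e_{h_j},\qquad A_{t,x}=M_t+2^{-t}e_x.$$
Suppose that $12\varepsilon kw<1$ and:

1. The level-1 nodes that meet $\{h_1,h_3,\dots,h_k\}$ are exactly $A_{1,h_2},\dots,A_{1,h_k}$.
2. $W(A_{t,x},h_{t+1})<W(A_{t,x},y)$ for all $t\ge1$ and distinct $x,y\in\{h_{t+2},\dots,h_k\}$.

Then $T(X)\ge k-1$.

*Proof.* Write $U_j=\{h_1,\dots,h_j\}$ and $f(B)=1/2-B(h_1)$. We show by induction that level $t$, for $1\le t\le k-1$, contains the *inner* nodes $A_{t,h_j}$ with $j>t$. We also show that every other node $B$, called *outer*, satisfies
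$$f(B)\ge2^{-t},\qquad B(U_j)\le1-2^{-\min(j,t)}\ \text{ for all }j,\qquad\|B-M_t\|_1\le3t\,f(B).\tag{3}$$
For $t=1$ this follows from Condition 1.

Let $t\le k-2$, $A^\star=A_{t,h_{t+1}}$, and $A=A_{t,x}$ with $x\in\{h_{t+2},\dots,h_k\}$. We show that $A$ picks $A^\star$, using
$$d(A,B)=1-\langle A,B\rangle+\varepsilon W(A,B).$$
All inner nodes other than $A$ have the same inner product with $A$. So $A^\star$ is the best of them by Condition 2.

For an outer node $B$, we have $\langle A,A^\star-B\rangle\ge f(B)/4$. When $t=1$, the left side equals $1/4$. When $t\ge2$, write
$$A=\sum_{j<t}2^{-j-1}\mathbf 1_{U_j}+2^{-t}\mathbf 1_{U_t\cup\{x\}}.$$
By (3), $A^\star$ has at least as much weight as $B$ on each of these sets, and the term $j=1$ contributes $f(B)/4$. On the other hand,
$$\varepsilon|W(A,B-A^\star)|\le\varepsilon w\,(3t+1)f(B)<f(B)/4.$$
Hence $A$ picks $A^\star$, creating $A_{t+1,x}$.

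Every other new node is $B''=(B+B')/2$ with $B$ outer. Inner nodes have $f=0$, have weight $1-2^{-j}$ on $U_j$ for $j\le t$, and are at $\ell_1$ distance $2^{-t}$ from $M_t$. Averaging gives the first two parts of (3) at level $t+1$. For the third,
$$\|B''-M_{t+1}\|_1\le3t\,f(B'')+2^{-t-1}+2^{-t-1}\le3(t+1)f(B'').\qquad\square$$

The gaps needed for Condition 2 decrease geometrically with $t$. As a result, they can all be opened at only polynomial cost in probability.

**Lemma 3** Given a set $G$ of sufficiently large size $g$ and real numbers $(c_y)_{y\in G}$, let $a_y\sim N(0,1)$ and $b(x,y)=b(y,x)\sim N(0,2)$ be independent. Put $\ell=\sqrt{\ln g}$. With probability at least $g^{-21}/2$, all $|a_y|\le5\ell$, all $|b(x,y)|\le3\ell$, and $G$ has an ordering $h_3,\dots,h_{g+2}$ such that
$$S_t(h_i)-S_t(h_{t+1})>6\ell\,2^{-t}\qquad(t\ge2,\ i>t+1),\tag{4}$$
where $S_t(y)=a_y+c_y+\sum_{j=3}^t2^{-j}b(h_j,y)$.

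*Proof.* By a union bound, the event $E$ that all $|a_y|\le2\ell$ and all $|b(x,y)|\le3\ell$ has probability at least $1/2$. Fix $b$. For almost every $a$ there is a unique greedy ordering, in which $h_{t+1}$ minimizes $S_t$ among the remaining points. Define
$$a'_{h_j}=a_{h_j}-24\ell\,2^{-j}.$$
Each gap in (4) was positive and grows by at least $6\ell2^{-t}$. So $a'$ satisfies (4) and has the same greedy ordering. The map $a\mapsto a'$ is therefore injective, and it is a translation on the region of each ordering.

Each shift is at most $3\ell$, and the shifts sum to at most $6\ell$. On $E$ we thus have $|a'_y|\le5\ell$. The Gaussian density at $a'$ is at least $\exp(-6\ell(2\ell+\frac32\ell))=g^{-21}$ times the density at $a$. Integrating over $E$ finishes the proof. □

We use the following result of Bubeck et al. (2016, Theorem 4 of the arXiv version), also obtained by Jiang and Li (2015). Let $M$ be a symmetric $n\times n$ matrix with independent entries, $N(0,2)$ on the diagonal and $N(0,1)$ above it. If $p/n^3\to\infty$, then the Gram matrix of $n$ independent $N(0,I_p)$ vectors has total variation distance $o(1)$ from $pI+\sqrt p\,M$.

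Below, "w.h.p." means with probability tending to 1 as $n\to\infty$.

**Theorem 3** *(Number of Rounds).* Let $\kappa=10^{-5}$. Given $n$ independent points $X$ from a spherical Gaussian in $\mathbb R^p$ with $p/n^3\to\infty$, we have $T(X)\ge n^\kappa$ w.h.p.

*Proof.* By the result just quoted, after translating and rescaling we may assume that $d$ has the form in Lemma 2, with $\varepsilon=(2p)^{-1/2}$ and
$$W(x,y)=a_x+a_y+b(x,y)\quad(x\ne y),\qquad W(x,x)=0.$$
Here the $a_x\sim N(0,1)$ and $b(x,y)\sim N(0,2)$ are independent. In the first round, $x$ picks the point $y$ minimizing $a_y+b(x,y)$.

Put $\lambda=\sqrt{2\ln n}$. For fixed $u>0$, an $N(0,v)$ variable is below $-u\lambda$ with probability at most $n^{-u^2/v}$ and at least $n^{-u^2/v-o(1)}$.

**Many small hubs.** Let $L=\{y:a_y\le-0.2\lambda\}$ and $R=X\setminus L$. For each $x$, let $\varphi(x)$ minimize $a_y+b(x,y)$ over $y\in L\setminus\{x\}$, and let $m_x$ be the minimum.

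Put $\alpha=\sqrt3-\sqrt2$. Let $Q\subset L$ consist of the first $\lceil n^{0.01}\rceil$ points $h$ with $-a_h/\lambda\in[\alpha+2\kappa,\alpha+3\kappa]$. These exist w.h.p., since $\alpha+3\kappa<0.32$. Also $|L|\le n^{0.97}$ w.h.p. Writing $G_h=\varphi^{-1}(h)$, we claim that w.h.p., for all $h\in Q$:

- **(G1)** $m_x\le-(\sqrt3-\kappa)\lambda<-1.73\lambda$ for every $x\in X$.
- **(G2)** $n^\kappa\le|G_h|\le n^{6\kappa}$ and $G_h\subset R$.
- **(G3)** $b(x,h)\ge-1.45\lambda$ for every $x\neq h$, and $b(x,\varphi(h))\le\lambda/4$ for every $x\in G_h$.

We prove these conditionally on $a$.

For (G1), w.h.p. there are $n^{2/3-o(1)}$ points $y$ with $a_y\le-\lambda/\sqrt3$. For fixed $x$, each independently has $b(x,y)\le-(2/\sqrt3-\kappa)\lambda$ with probability at least $n^{-2/3+\kappa}$. So (G1) fails at $x$ with probability at most $\exp(-n^{\kappa-o(1)})$.

For the lower bound in (G2), the sum $\sum_y\Pr[a_y+b(x,y)\le-(\sqrt3+\kappa)\lambda\mid a]$ has expectation $o(1)$, so it is at most $1/2$ w.h.p. A point $x\in R$ lies in $G_h$ if $b(x,h)\le-(\sqrt2-\kappa)\lambda$ and every other $y\in L$ has $a_y+b(x,y)>-(\sqrt3+\kappa)\lambda$. These events are independent over $x\in R$, and each has probability at least $n^{-1+1.4\kappa}$. A Chernoff bound gives $|G_h|\ge n^\kappa$ for all $h\in Q$.

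Call $x$ a *candidate* for $h$ if $b(x,h)\le-(\sqrt2-4\kappa)\lambda$, which has probability at most $n^{-1+5.7\kappa}$. Under (G1), every member of $G_h$ is a candidate. A Chernoff bound gives $|G_h|\le n^{6\kappa}$. The expected number of candidates in $L$, summed over $Q$, is $O(n^{0.01+0.97-1+6\kappa})=o(1)$. This proves (G2).

The first part of (G3) is a union bound, as $1.45^2/2>1.05$. For the second, $\varphi(h)$ depends only on $a$ and on the values of $b$ within $L$. So the expected number of candidates $x\in R$ with $b(x,\varphi(h))>\lambda/4$, summed over $Q$, is $O(n^{0.01+6\kappa-1/32})=o(1)$.

**One hub with large gaps.** Now condition only on the set $L$, the values of $a$ on $L$, and all values of $b$ with an endpoint in $L$. These determine $Q$, $\varphi$ and the events (G1)–(G3). The remaining variables are independent. The values of $b$ within $R$ keep their law, and each $a_x$ with $x\in R$ is conditioned only to exceed $-0.2\lambda$.

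Since $1.5^2/2=1.125$, a union bound shows that w.h.p.
$$b(x,y)>-1.5\lambda\qquad\text{for all }h\in Q,\ x\in G_h,\ y\in R\setminus\{x\}.\tag{5}$$

Apply Lemma 3 to each $G_h$, with $c_y=b(h,y)/2+b(\varphi(h),y)/4$. By (G2), $5\ell\le0.03\lambda$. The event in that lemma thus implies $a_y>-0.2\lambda$, and the conditioning only increases its probability. The sets $G_h$ are disjoint, so we have at least $n^{0.01}$ independent events, each of probability at least $n^{-126\kappa}/2$. W.h.p. one of them occurs.

Fix such an $h$. Set $h_1=h$ and $h_2=\varphi(h)$, and order $G_h$ as $h_3,\dots,h_k$ by Lemma 3.

**Condition 1 of Lemma 2.** Let $x\in G_h$. For $y\in R\setminus\{x\}$, both $a_y+b(x,y)$ and $a_x+b(x,y)$ exceed $-1.7\lambda$ by (5). By (G1), $x$ picks $h$, and no such $y$ picks $x$.

For $z\in L$, we have $a_z+b(x,z)\ge a_h+b(x,h)\ge-1.77\lambda$. Hence $b(x,z)\ge-1.57\lambda$ and $a_x+b(x,z)\ge-1.6\lambda$, so $z$ does not pick $x$.

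Finally, $a_y+b(h,y)>-1.65\lambda$ for $y\in R$, so $h$ picks $h_2$. Every point that picks $h$ belongs to $G_h$.

**Condition 2 of Lemma 2.** Put $S_t(y)=a_y+\sum_{j\le t}2^{-j}b(h_j,y)$, which agrees with Lemma 3 for $t\ge2$. Then
$$W(A_{t,x},y)-W(A_{t,x},h_{t+1})=S_t(y)-S_t(h_{t+1})+2^{-t}\big(b(x,y)-b(x,h_{t+1})\big).$$
For $t\ge2$ this is positive by (4). For $t=1$, we have $S_1(y)\ge-0.755\lambda$ and $S_1(h_2)=(a_{h_2}+m_h)/2\le-0.965\lambda$. The last term is at least $-0.14\lambda$ by (G3), so the total is again positive.

W.h.p. $\max|W|=O(\lambda)$, and $k\le n^{6\kappa}+2$, so $\varepsilon kw\to0$. Lemma 2 gives $T(X)\ge k-1\ge n^\kappa$. □

### 3.4 Gaussian Mixture Analysis

Fix $q\ge2$ and $\theta>0$, and take centers $\mu_1,\dots,\mu_q\in\mathbb R^p$ at pairwise distance 1. Each component is a contaminated normal in the sense of Tukey (1960). It has $n$ *core* points from $N(\mu_i,\sigma^2I/p)$ and $\lceil\theta n\rceil$ *halo* points from $N(\mu_i,\Gamma I/p)$, all independent. Let $C$ be the set of all core points.

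**Theorem 4** Suppose that $p/n^3\to\infty$, $0<\sigma\le1/40$ and $10\le\Gamma\le2^{n^\kappa-8}$. Suppose also that $p\ge n\Gamma$ or $\sigma\le n^{-2}$. Then w.h.p. $\operatorname{sep}(C)\ge\Gamma/2$, so HAC recovers $C$, while LLAMA has
$$\operatorname{Jacc}(C)\le\max\left\{\frac1q,\ \frac q{q+\theta}\right\}+o(1).$$

The maximum is below 1 for every fixed contamination rate $\theta$, and it equals $1/q$ when $\theta=q^2$.

*Proof.* Let $C_i$ be the $i$th core, and let $O_i$ be the halo points whose nearest center is $\mu_i$. By independence and symmetry, $|O_i|=(1+o(1))\theta n$ w.h.p. By Theorem 3, every $T(C_i)\ge n^\kappa$ w.h.p. By Theorem 2, it remains to show that the dataset is $0.9\Gamma$-nested.

Write each point as its center plus $\sigma z$ or $\sqrt\Gamma z$, with $z\sim N(0,I/p)$, and put $\zeta=\sqrt{(\ln n)/p}$. W.h.p. all of the quantities $\|z\|^2-1$, $\langle z,z'\rangle$ and $\langle z,\mu_i-\mu_j\rangle$ are $O(\zeta)$. For distinct points drawn from components $i$ and $j$, the value of $d-\mathbb I[i\ne j]$ is then:

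- $2\sigma^2+o(1)$ for two core points;
- $(1+o(1))\Gamma+\sigma^2$ for a core point and a halo point;
- $(2+o(1))\Gamma$ for two halo points.

This gives (N1) and (N2). It also shows that a halo point is closer to every core point than to any other halo point.

To finish (N3), note that for a halo point $o$ and $x\in C_i$,
$$d(o,x)=\|o-\mu_i\|^2+\sigma^2+O(\sigma\sqrt\Gamma\,\zeta).\tag{6}$$

**Case A: $p\ge n\Gamma$.** The error in (6) is $o(1)$. If $o$ comes from component $j$, then $\|o-\mu_i\|^2-\|o-\mu_j\|^2=1+o(1)$ for every $i\ne j$. So (N3) holds.

**Case B: $\sigma\le n^{-2}$.** For $i\neq j$, the difference $\|o-\mu_i\|^2-\|o-\mu_j\|^2$ is Gaussian with standard deviation $2\sqrt{\Gamma/p}$. W.h.p. all $O(n)$ such differences exceed $n^{-3/2}\sqrt{\Gamma/p}$ in absolute value. This dominates the error in (6), so (N3) holds. □

### 3.5 Restoring the Tree Guarantee

In each failure above, averaging erases the evidence that a node was formed by a long merge. We retain that evidence by recording the worst merge below each node. TeraHAC (Dhulipala et al., 2023) keeps the same statistic in order to certify approximate merges in a tree.

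Give point masses height 0, and define
$$\bar d(A,B)=\max\{d(A,B),\ \operatorname{ht}(A),\ \operatorname{ht}(B)\}.$$
Run LLAMA comparing pairs by $\bar d$, then by $d$, then by the fixed order. The node created from $\{A,B\}$ receives height $\bar d(A,B)$. If several pairs create the same node, keep the smallest height.

The first round is unchanged, and each comparison costs $O(1)$ more. Lemma 1 still holds, since pairs are still totally ordered.

**Proposition 1** Given any dataset and either linkage, the modified algorithm recovers every $C$ with $\operatorname{sep}(C)>1$.

*Proof.* Scale $C$ to have diameter 1. By induction, nodes inside $C$ have height at most 1. A node meeting both $C$ and its complement has height greater than 1. Indeed, either one of its children also meets both, or one child is inside $C$ and the other is disjoint from $C$.

For $A$ inside $C$, it follows that $\bar d(A,B)\le1$ exactly when $B$ is inside $C$. So the nodes inside $C$ pick one another until only one remains. By Lemma 1, that node has support $C$. □

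**What remains open?** Our two bounds on $\gamma_{\rm ap}(K)$ differ by a factor of $2K^2$. The exponent $\kappa$ is not optimized, so Theorems 3 and 4 are asymptotic statements, whereas Theorems 1 and 2 apply at practical sizes. We have not analyzed the sparsified linkage or evaluated the modified algorithm on benchmarks.
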